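\documentclass[10pt,conference]{IEEEtran}
\usepackage{times}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\title{A Short Proof of the Capacity Formula for Energy Harvesting Sensor Nodes with an Infinite Buffer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A sensor node harvests energy from a stationary ergodic source of mean $E[Y]$, keeps it in an infinite lossless buffer, and spends it only on transmission over an AWGN channel of noise variance $\sigma^2$. Rajesh, Sharma and Viswanath showed that the capacity is $\frac12\log(1+E[Y]/\sigma^2)$. We give a short proof under the same hypotheses. The node sends a fixed number of codewords from an ordinary Gaussian channel code and checks its energy once before each. Achievability then follows from the weak law of large numbers and a union bound. The same scheme proves the information rate form of the theorem, and gives the operational capacity of this system when the harvest is an arbitrary nonnegative process.
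\end{abstract}

\section{Introduction}
\label{intro}
A sensor node that draws its energy from the environment can outlive any battery, but it cannot spend energy before that energy arrives. A codeword of length $n$ must therefore meet $n$ random constraints, one for each of its prefixes, where the classical Additive White Gaussian Noise (AWGN) channel imposes a single deterministic one. The basic theorem of the subject says that this costs nothing when the buffer is infinite and lossless and the harvest is stationary ergodic: the capacity is that of a transmitter whose average power equals the mean harvest.

We first recall the existing proofs. Rajesh, Sharma and Viswanath (\cite[Theorem 1]{rsv}, see also \cite{rsvj}) clip an \emph{iid} Gaussian input to the available energy. They observe that the result is Asymptotically Mean Stationary (AMS), pass through quantizers to the Pinsker information rate, and invoke an invariance lemma and a coding theorem for AMS processes from \cite{gray}. Independently, Ozel and Ulukus (\cite{ou1}, \cite{ou2}) treated \emph{iid} harvests by two schemes. Their \emph{save-and-transmit} scheme precedes one long Gaussian codeword by a silent period, and is analyzed with Marcinkiewicz--Zygmund type strong laws. Their \emph{best-effort} scheme drops the symbols it cannot afford, and one must show that the decoder tolerates the missing symbols.

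For \emph{iid} harvests of finite variance, later work bounds the probability of running out of energy by concentration inequalities (\cite{fty}), by Kolmogorov's maximal inequality (\cite{ss}), or through the escape probability of a Markov process (\cite{fyy}). These papers also give finite blocklength bounds. The analysis in \cite{ss} is the simplest that we know.

All these proofs follow the buffer symbol by symbol along a random Gaussian input. We show that this is unnecessary. If a codeword is started only when the buffer can pay for all of it, only its total energy matters, so any code for the ordinary AWGN channel can be used with its own decoder. If the number of codewords stays fixed while their length grows, the harvest is examined at only a fixed number of instants, so the weak law suffices. The resulting proof covers all stationary ergodic harvests. It uses no maximal inequality, higher moment, analysis of corrupted codewords, Pinsker rate or AMS coding theorem.

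The parts of the scheme have precedents. The initial silence is due to Ozel and Ulukus. The closest earlier argument is their informal explanation of save-and-transmit in \cite[Section IV]{ou1}, in which a growing number of pieces of one codeword are each paid for by the preceding interval. Whole pieces of a codeword are sent or withheld together in \cite{fyy}. Block-by-block transmission appears in \cite[Section VI]{ou1}, \cite{zns} and \cite{zib}, in applications that build on save-and-transmit. Sending $L$ messages in $L+1$ blocks, with $L\to\infty$ last, is familiar from block Markov coding (\cite{ceg}). Our contribution is to combine these devices into a proof of the theorem itself, by reduction to Shannon's.

Section \ref{model} fixes the model. Section \ref{ideal} proves the theorem. Section \ref{general} removes stationarity and ergodicity, and Section \ref{conclude} concludes. The Appendix recalls the proof of Shannon's theorem.

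\section{Model and notation}
\label{model}
We use the model of \cite{rsv}. At time $k=0,1,\dots$ the node holds energy $E_k$, sends a real symbol $X_k$ and harvests energy $Y_k\ge0$. An input is \emph{feasible} if $X_k^2\le E_k$ for all $k$, where
\begin{equation}
E_0=0,\qquad E_{k+1}=E_k-X_k^2+Y_k. \label{buffer}
\end{equation}
Write $X^n=(X_0,\dots,X_{n-1})$, and let $A_n=Y_0+\dots+Y_{n-1}$ be the accumulated harvest. For a feasible input,
\begin{equation}
E_n=A_n-\|X^n\|^2\ge0. \label{balance}
\end{equation}

The receiver sees only $W_k=X_k+N_k$, where the $N_k$ are \emph{iid} $\mathcal N(0,\sigma^2)$ and $\sigma^2>0$. The data at the node, the harvest and the noise are independent. There is no feedback: $X_k$ is a function of the data and of $Y_0,\dots,Y_{k-1}$. Logarithms are to base 2, and
\[
g(P)=\tfrac12\log(1+P/\sigma^2),\qquad g(\infty)=\infty .
\]

A rate $R$ is \emph{achievable} if there are feasible codes of all large lengths $n$, with $M_n$ equally likely messages, such that $\liminf_n\frac1n\log M_n\ge R$ and the average error probability $P_e$ tends to 0. The \emph{operational capacity} $C$ is the supremum of the achievable rates.

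In \cite{rsv} the capacity is expressed as an information rate. Let $\theta$ be the left shift on sequences. A process $X=\{X_k\}$ is \emph{AMS} if $\frac1n\sum_{k<n}\Pr[\theta^kX\in B]$ converges for every measurable set $B$ of sequences. It is \emph{ergodic} if $\Pr[X\in B]\in\{0,1\}$ whenever $\theta^{-1}B=B$. Put
\begin{equation}
C_I=\sup_X\ \limsup_{n\to\infty}\frac1n I(X^n;W^n), \label{ci}
\end{equation}
where $X$ ranges over the feasible AMS inputs. We compute both $C$ and $C_I$, without assuming that they are equal.

\section{Capacity for the Ideal System}
\label{ideal}
We need the textbook theorem for the ordinary AWGN channel (\cite{shannon}, \cite[Chapter 9]{ct}), which involves no buffer and no harvesting. A proof is in the Appendix.

{\bf Lemma 1} (Shannon): Let $0\le P<\infty$.

(a) If $0<R<g(P)$, there are codes of every length $m$, with $M=\lceil 2^{mR}\rceil$ codewords of energy at most $mP$ each, whose average error probability $\epsilon_m$ tends to 0.

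(b) If $X^n$ is independent of $N^n$ and $E[\|X^n\|^2]\le nP$, then $I(X^n;W^n)\le n\,g(P)$.

\vspace{0.1cm}
{\bf Theorem 1} (\cite{rsv}): If $\{Y_k\}$ is stationary ergodic, then
\[
C=C_I=\frac12\log\left(1+\frac{E[Y]}{\sigma^2}\right).
\]
The value of $C_I$ is the same if only ergodic inputs are allowed in \eqref{ci}.

\vspace{0.1cm}
{\bf Proof:} \emph{Achievability for $C$}: We may assume $E[Y]>0$. Fix $0<P<E[Y]$ and $0<R<g(P)$, and take the codes of Lemma 1(a). By the ergodic theorem,
\begin{equation}
\delta_n:=\Pr[A_n<nP]\to0. \label{weak}
\end{equation}

Divide time into blocks $0,1,2,\dots$ of length $m$, and let $S_1,S_2,\dots$ be independent messages, uniform on $\{1,\dots,M\}$. The node is silent in block 0 and then follows one rule.
\begin{quote}
\emph{In block $j\ge1$, send the codeword of $S_j$ if $A_{jm}\ge jmP$. Otherwise send zeros.}
\end{quote}
The earlier blocks have spent at most $(j-1)mP$. So whenever a codeword is started, the buffer holds at least $mP$, which pays for all of it. Hence the input is feasible.

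The receiver applies the ordinary decoder to block $j$ and obtains $\hat S_j$. This can be wrong only if the block was skipped or the decoder fails on the codeword plus noise. Thus
\begin{equation}
p_j:=\Pr[\hat S_j\ne S_j]\le\epsilon_m+\delta_{jm}. \label{key}
\end{equation}

Fix $L$. Given $n$, take $m=\lfloor n/(L+1)\rfloor$ and stay silent after block $L$. As $n\to\infty$, this code for $(S_1,\dots,S_L)$ has rate tending to $LR/(L+1)$, and
\[
P_e\le L\epsilon_m+\delta_m+\delta_{2m}+\dots+\delta_{Lm}\to0 .
\]
Letting $L\to\infty$, $R\uparrow g(P)$ and $P\uparrow E[Y]$ gives $C\ge g(E[Y])$.

\vspace{0.1cm}
\emph{Achievability for $C_I$}: Now fix $m$ and follow the same rule forever. Let $J=\lfloor n/m\rfloor-1$. By data processing, independence of the messages and Fano's inequality,
\begin{align*}
I(X^n;W^n)&\ge J\log M-\sum_{j=1}^J H(S_j|\hat S_j)\\
&\ge\sum_{j=1}^J\big((1-p_j)mR-1\big).
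\end{align*}
By \eqref{weak} and \eqref{key}, the information rate of this input is at least $(1-\epsilon_m)R-1/m$, which tends to $R$ as $m\to\infty$.

It remains to see that the input is AMS and ergodic. Let $X'$ be the concatenation of the codewords of $S_0,S_1,\dots$, where $S_0$ is one more independent uniform message. Its law is invariant under $\theta^m$, so it is AMS. Since $A_n/n\to E[Y]>P$ $a.s.$, only finitely many blocks are skipped $a.s.$ Thus, for every $B$,
\[
\big|\Pr[\theta^kX\in B]-\Pr[\theta^kX'\in B]\big|\le\Pr[\theta^kX\ne\theta^kX']\to0,
\]
and $X$ is AMS too. If $B$ is invariant, the left side does not depend on $k$, so $\Pr[X\in B]=\Pr[X'\in B]$. This is 0 or 1 by Kolmogorov's zero-one law. Hence $C_I\ge g(E[Y])$, using ergodic inputs only.

\vspace{0.1cm}
\emph{Converse Part}: We may assume $E[Y]<\infty$. By \eqref{balance}, every feasible input has $E[\|X^n\|^2]\le E[A_n]=nE[Y]$. Lemma 1(b) gives $I(X^n;W^n)\le n\,g(E[Y])$, so $C_I\le g(E[Y])$. For a code, Fano's inequality and data processing give
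\begin{equation}
(1-P_e)\log M_n\le 1+I(X^n;W^n), \label{fano}
\end{equation}
so $C\le g(E[Y])$ as well. \hfill$\blacksquare$

\vspace{0.1cm}
The saving over the single-codeword proofs lies in the event that has to be controlled. There one needs
\[
\min_{1\le k\le n}\big(A_{k-1}-\|X^k\|^2\big)\ge0
\]
for the intended codeword with high probability, or else an estimate of the damage when this fails. That event involves the whole path of the harvest and the way energy is spread within the codeword. Here it is replaced by the $L$ events $A_{jm}\ge jmP$. Each involves one instant and none involves the code.

The proof concerns the value of the capacity. It does not show that clipped Gaussian signaling in particular is optimal, and we do not derive the finite blocklength bounds of \cite{fty}, \cite{ss} and \cite{fyy}.

\section{Capacity with an Arbitrary Harvest}
\label{general}
The lower bound on $C$ used nothing about the harvest except \eqref{weak}. This condition is also necessary. Define
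\[
\mu_*=\sup\{P\ge0:\ \Pr[A_n<nP]\to0\},
\]
the limit inferior in probability of $A_n/n$, a notion familiar from \cite{vh}.

\vspace{0.1cm}
{\bf Theorem 2}: In the model of Section \ref{model}, $C=g(\mu_*)$ for every nonnegative process $\{Y_k\}$.

\vspace{0.1cm}
{\bf Proof:} \emph{Achievability}: Every $0<P<\mu_*$ satisfies \eqref{weak}, so the first part of the proof of Theorem 1 applies unchanged.

\emph{Converse Part}: Suppose $\mu_*<P<\infty$. There is an $\eta>0$ such that the event $F_n=\{A_n<nP\}$ has probability at least $\eta$ for infinitely many $n$. Take a feasible code of such a length and condition on $F_n$. Since $F_n$ depends only on the harvest, the message stays uniform, and the noise keeps its law and stays independent of the message and the input. The conditional error probability is at most $P_e/\eta$, and $\|X^n\|^2\le nP$ by \eqref{balance}. Applying \eqref{fano} and Lemma 1(b) to the conditional law gives
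\[
(1-P_e/\eta)\log M_n\le1+n\,g(P).
\]
So no rate above $g(P)$ is achievable. Let $P\downarrow\mu_*$. \hfill$\blacksquare$

\vspace{0.1cm}
In particular $C=g(\mu)$ whenever $A_n/n$ converges in probability to a constant $\mu$. This covers the periodic stationary ergodic harvests mentioned in \cite{rsv}.

It also follows that both facts used to prove $C\ge g(E[Y])$ are consequences of that bound. By Theorem 2, the bound implies \eqref{weak} for all $P<E[Y]$. For the constant harvest $Y_k\equiv P$, it implies Shannon's coding theorem, because by \eqref{balance} every feasible codeword then has energy at most $nP$.

\section{Conclusions}
\label{conclude}
For a node with an infinite lossless buffer and a stationary ergodic harvest, the AWGN capacity formula reduces to Shannon's theorem by paying for each codeword in advance. The single estimate \eqref{key} gives both the coding theorem and the AMS information rate. For an arbitrary harvest, the operational capacity has the same form, with the mean replaced by the limit inferior in probability of the average harvest.

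\section*{Appendix: Proof of Lemma 1}
The arguments are classical. Part (a) uses threshold decoding, as in \cite{shannon57}.

(a) Choose $0<Q<P$ and $R'$ with $R<R'<g(Q)$. Draw $U_1,\dots,U_M\in\mathbb R^m$ with \emph{iid} $\mathcal N(0,Q)$ entries. Let $\varphi_v$ be the density of $\mathcal N(0,vI_m)$, and put
\[
\Lambda(u,w)=\varphi_{\sigma^2}(w-u)/\varphi_{Q+\sigma^2}(w).
\]
On receiving $w$, the decoder outputs the least $t$ with $\Lambda(U_t,w)>2^{mR'}$, or 1 if there is none.

Suppose $W=U_s+N^m$ is received. Then $\log\Lambda(U_s,W)$ is a sum of $m$ \emph{iid} terms of mean $g(Q)>R'$, so $s$ passes the test with probability tending to 1. For $t\ne s$, $U_t$ is independent of $W$ and $E[\Lambda(U_t,w)]=1$ for every $w$. By Markov's inequality, some $t\ne s$ passes with probability at most $M2^{-mR'}\to0$. Now let the encoder send the zero vector in place of any $U_s$ of energy above $mP$, with the decoder unchanged. This adds at most $\Pr[\|U_1\|^2>mP]\to0$ to the error probability. Some realization of $U_1,\dots,U_M$ does at least as well as the average.

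(b) By independence, $I(X^n;W^n)=h(W^n)-h(N^n)$ and $E[\|W^n\|^2]\le n(P+\sigma^2)$. The Gaussian law maximizes differential entropy under this constraint, so $h(W^n)\le\frac n2\log(2\pi e(P+\sigma^2))$. Subtract $h(N^n)=\frac n2\log(2\pi e\sigma^2)$. \hfill$\blacksquare$

\end{document}
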